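\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[a4paper,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathbf{X}_n}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}

\title{The optimal accuracy of summary-free approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summary-free approximate Bayesian computation (ABC) compares $n$ observations with $N$ simulated samples of size $m$ through a generic data discrepancy. We determine how closely such a method can reproduce the exact posterior. For regular parametric models on $[0,1]^d$ whose scores have smoothness $s$, the minimax error over all discrepancies and all weight functions is of order $\{(m/n)\log N\}^{-s/d}$. The lower bound holds for all $m\ge n$ and $N\le e^n$. It applies to most members of a fixed ensemble of exponential families, and it covers quantile thresholds and averages of discrepancies. We match it for every $s$ when $N$ is at least polynomial in $n$ and $(m/n)\log N$ is at most a small power of $n$, and for $s<1$ over a much wider range. Thus, with the customary choice $m=n$, the cost of every discrepancy is exponential in a power of the required accuracy. In that case the Euclidean energy statistic is rate optimal, simultaneously for all $s<(d+1)/2$. The choice $m=n$ is itself exponentially suboptimal: with larger simulated samples, a whitened energy statistic reaches the same accuracy at polynomial cost.
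\end{abstract}

\section{Introduction}

Let $\X=\{X_i\}_{i=1}^n$ be independent and identically distributed (IID) observations with density $f_\theta$, and give $\theta$ a prior density $\pi(\theta)$. Bayesian inference is based on the posterior distribution
\begin{equation}
\Pi(\mathrm{d}\theta)\propto\pi(\theta)\prod_{i=1}^nf_\theta(X_i)\dd\theta.\label{eq:post}
\end{equation}
When $f_\theta$ can be simulated but not evaluated, approximate Bayesian computation (ABC) replaces \eqref{eq:post} by a weighted sample of parameter values. Each weight measures how closely data simulated at that value resemble $\X$.

Classical ABC measures resemblance through summary statistics that are tailored to the model. Summary-free ABC uses a generic discrepancy between the two samples instead. Examples are the maximum mean discrepancy (MMD) \citep{Park}, nearest neighbor estimates of the Kullback--Leibler divergence \citep{Jiang}, classification accuracy \citep{Gutmann} and the Wasserstein distance \citep{Bernton}.

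\citet{NALF} added the energy statistic (ES) to this list. They worked in an importance sampling framework (IS-ABC) with four inputs: a discrepancy, a weight function, the number $N$ of simulated samples, and their size $m$. Their article leaves three questions open. Their experiments found no overall winner among four discrepancies, so it is unclear how good a discrepancy can be. They suggested averaging several discrepancies as a topic for future work. And they recommended $m=n$, while anticipating that other values might sometimes be useful.

In this article, we answer these questions in terms of the distance to \eqref{eq:post}. For regular models on $[0,1]^d$ with scores of smoothness $s$, and in the ranges stated in Theorem~\ref{thm:main}, the smallest error that any choice of discrepancy and weight function can guarantee is of order
\begin{equation}
r^{-s/d},\qquad\text{where}\quad r=\frac mn\log N.\label{eq:r}
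\end{equation}
When $m=n$, an error $\tau$ therefore requires $\exp(c\tau^{-d/s})$ simulated samples. The Euclidean ES attains this rate for all $s<(d+1)/2$. Averaging does not improve the rate, and neither does an oracle that picks the best of finitely many discrepancies for each model and data set. Increasing $m$ does help. In \eqref{eq:r}, doubling $m$ has the same effect as squaring $N$, and the cost becomes polynomial in $1/\tau$.

The large sample theory of ABC with fixed summaries is due to \citet{LF} and \citet{FMRR}, and the dependence of its error on $N$ was studied by \citet{Barber} and \citet{Biau}. For summary-free ABC, the available results concern limits at a fixed tolerance \citep{Jiang,NALF}, concentration \citep{Bernton,LDA}, and the limiting shape under particular discrepancies \citep{Frazier,WKR}. \citet{Nguyen26} obtains minimax contraction rates in nonparametric problems, with a sufficient simulation budget but no computational lower bound. \citet{Bansal} study how much information a summary must carry about the data in a given model. We are not aware of an earlier bound on the distance to the exact posterior that holds for all discrepancies and is attained.

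Section~\ref{sec:abc} defines the procedures, the models and the risk. Section~\ref{sec:es} describes the energy statistics that we use. The results and their proofs are in Section~\ref{sec:theory}. Section~\ref{sec:ill} gives an illustration, and Section~\ref{sec:conc} concludes.

\section{Importance sampling ABC and its risk}\label{sec:abc}

The observations lie in $\mathbb{X}=[0,1]^d$, the parameter lies in $\mathbb{T}=[-1,1]^p$, and the prior density is positive and Lipschitz on $\mathbb{T}$. The data are generated at some $\theta_0\in[-1/2,1/2]^p$. We write $P_\theta$ for the law with density $f_\theta$, and put $P_0=P_{\theta_0}$, $\ell_\theta=\log f_\theta$ and $\dot\ell_\theta=\nabla_\theta\ell_\theta$. The integral of $g$ with respect to a measure $\mu$ is $\mu g$ or $\mu(g)$, and $\TV(\mu,\nu)=\sup_{0\le g\le1}|\mu g-\nu g|$. We assume that $n,N\ge3$.

\begin{alg}[IS-ABC; \citealp{NALF}]\label{alg:is}
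\textbf{Input:} a discrepancy $\mathcal{D}$, a bounded non-negative weight function $w$, and $\epsilon>0$.

\textbf{For} $k\in[N]=\{1,\dots,N\}$: draw $\theta_k$ from the prior, draw an IID sample $\Y_k=\{Y_{ki}\}_{i=1}^m$ from $f_{\theta_k}$, and set $W_k=w(\mathcal{D}(\X,\Y_k),\epsilon)$.

\textbf{Output:} the distribution $\hat\Pi$ that puts mass $W_k/\sum_jW_j$ on $\theta_k$, or equal masses if all the weights vanish.
\end{alg}

Let $\E_\theta$ denote expectation over a sample simulated at $\theta$, with $\X$ fixed. The pseudo-posterior and the relative second moment of the weights are
\[
\Pi_W(\mathrm{d}\theta)\propto\pi(\theta)\,\E_\theta W\dd\theta,\qquad
\chi=\frac{\int\pi(\theta)\,\E_\theta W^2\dd\theta}{\{\int\pi(\theta)\,\E_\theta W\dd\theta\}^2}.
\]
We shall use the standard bound \citep[cf.][]{Agapiou}
\begin{equation}
\E\big[\,|\hat\Pi(g)-\Pi_W(g)|\;\big|\;\X\big]\le2\sqrt{\chi/N},\qquad0\le g\le1.\label{eq:mc}
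\end{equation}
To verify it, scale the weights to have mean one. The difference is then the sum of $N^{-1}\sum_kW_kg(\theta_k)-\Pi_W(g)$ and $\hat\Pi(g)(1-N^{-1}\sum_kW_k)$, and each has second moment at most $\chi/N$.

Our lower bound applies to a larger class of methods.

\begin{defn}\label{def:proc}
An \emph{ABC procedure} draws $\theta_1,\dots,\theta_N\in\mathbb{T}$ and an auxiliary variable $U$ from any joint law, which may depend on $\X$. It then draws independent IID samples $\Y_k$ of size $m$ from $f_{\theta_k}$. For each non-empty $I\subseteq[N]$, it specifies a probability vector $(\omega^I_k)_{k\in I}$, as a measurable function of $\X$, $U$, $\theta_1,\dots,\theta_N$ and $(\Y_k)_{k\in I}$, such that
\begin{equation}
\omega_k^I\ge\omega_k^{I'}\quad\text{whenever }k\in I\subseteq I'.\label{eq:mono}
\end{equation}
Let $\hat\Pi^I$ put mass $\omega^I_k$ on $\theta_k$, and let $\hat\Pi^\emptyset$ be the point mass at $0$. The output is $\hat\Pi=\hat\Pi^{[N]}$. The model enters only through the observed and simulated samples.
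\end{defn}

Condition \eqref{eq:mono} says that discarding some simulations never lowers the weight of the others. It holds for normalized weights given by any non-negative function of $(\X,\Y_k,\theta_k,U)$. This includes Algorithm~\ref{alg:is}, importance sampling from a data-dependent proposal, and any combination of discrepancies into one. It also holds for the rule that keeps a fixed number of draws with the smallest discrepancies, and it is preserved when the weights of several rules are averaged. By \eqref{eq:mono}, both $\hat\Pi^I$ and $\hat\Pi^{I'}$ dominate the measure with masses $(\omega_k^{I'})_{k\in I}$. Hence
\begin{equation}
\TV(\hat\Pi^I,\hat\Pi^{I'})\le\sum_{k\in I'\setminus I}\omega^{I'}_k,\qquad I\subseteq I'.\label{eq:delete}
\end{equation}

We measure accuracy by
\[
\Bias=\TV\big(\E[\hat\Pi\mid\X],\Pi\big),\qquad
\Err=\sup_g\E\big[\,|\hat\Pi(g)-\Pi(g)|\;\big|\;\X\big],
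\]
where $g$ ranges over continuous functions from $\mathbb{T}$ to $[0,1]$. We have $\Bias\le\Err$. All lower bounds will be for $\Bias$, and all upper bounds for $\Err$.

For $s>0$ and $g:\mathbb{X}\to\mathbb{R}$, the H\"older--Zygmund norm $\|g\|_{(s)}$ is the infimum of
\[
\|\tilde g\|_\infty+\sup_{h\ne0}|h|^{-s}\big\|\Delta_h^{\lfloor s\rfloor+1}\tilde g\big\|_\infty
\]
over continuous extensions $\tilde g$ to $\mathbb{R}^d$ that are supported in $[-1,2]^d$. Here $\Delta_h\tilde g=\tilde g(\cdot+h)-\tilde g$. Let $\mathcal{F}_s(L)$ be the class of models $f=\{f_\theta\}$ that satisfy the following assumptions.
\begin{description}
\item[A1] We have $L^{-1}\le f_\theta(x)\le L$. The partial derivatives of $f_\theta(x)$ in $\theta$, up to order three, are continuous in $\theta$ and bounded by $L$.
\item[A2] For all $\theta,\theta'$, we have $\|f_\theta-f_{\theta'}\|_{L^2(\mathbb{X})}\ge|\theta-\theta'|/L$.
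\item[A3] For all $\theta$, each coordinate of $\dot\ell_\theta$ has norm $\|\cdot\|_{(s)}$ at most $L$.
\end{description}
The minimax risk is
\[
\mathcal{R}_s(n,m,N)=\inf_{\text{ABC procedures}}\ \sup_{f\in\mathcal{F}_s(L),\,\theta_0}\E\,\Err.
\]

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s,d,p,L$ and the prior, and that may change between occurrences. Under A1 and A2, the eigenvalues of the Fisher information lie in $[c,C]$, and $P_0(\ell_{\theta_0}-\ell_\theta)\ge c|\theta-\theta_0|^2$. Put $h_\theta=(\ell_\theta-\ell_{\theta_0})/|\theta-\theta_0|$. From A1--A3 we also get
\begin{equation}
\|h_\theta\|_{(s)}\le C,\qquad(P_\theta-P_0)h_\theta\ge c|\theta-\theta_0|,\qquad|(P_\theta-P_0)g|\le C|\theta-\theta_0|\,\|g\|_{L^2(P_0)}.\label{eq:ident}
\end{equation}
Throughout, $z=\sqrt n(\theta-\theta_0)$, $\rho=n/m$, and $r$ is as in \eqref{eq:r}.

\section{Energy statistics}\label{sec:es}

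\subsection{The V-statistic}

Let $\mathbb{P}_n$ and $\mathbb{Q}_m$ be the empirical measures of the observed sample and of a simulated sample, and let $\G=\sqrt n(\mathbb{P}_n-P_0)$. For a semi-metric $\delta$, the V-statistic form of the ES is
\[
\mathcal{V}_\delta=\frac2{nm}\sum_{i,j}\delta(X_i,Y_j)-\frac1{n^2}\sum_{i,j}\delta(X_i,X_j)-\frac1{m^2}\sum_{i,j}\delta(Y_i,Y_j).
\]
If $\delta(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a real Hilbert space, then expanding the squares gives
\begin{equation}
\mathcal{V}_\delta=2\|(\mathbb{P}_n-\mathbb{Q}_m)\Phi\|^2.\label{eq:feature}
\end{equation}
This is the link with the MMD \citep{Sejdinovic}. The Euclidean metric $\delta_1(x,y)=|x-y|$ has such a representation, with
\begin{equation}
\Phi_1(x)(\omega)=c_d\,(e^{i\omega\cdot x}-1)\,|\omega|^{-(d+1)/2}\label{eq:phi1}
\end{equation}
for a suitable $c_d>0$, where $L^2(\mathbb{R}^d;\mathbb{C})$ is regarded as a real Hilbert space \citep{SR}.

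\subsection{Two ES-based IS-ABC algorithms}\label{sec:algs}

Both algorithms are instances of Algorithm~\ref{alg:is} with $W=\exp(-\mathcal{V}_\delta/\epsilon)$. Each involves a small constant $\kappa>0$.

\emph{Euclidean ES-ABC} uses $m=n$, $\delta=\delta_1$ and
\[
\epsilon=4n^{-1}(\kappa\log N)^{-(1+1/d)}.
\]

\emph{Whitened ES-ABC} uses any $m\ge n$. Let $e_1,e_2,\dots$ be the non-constant orthonormal tensor Legendre polynomials on $\mathbb{X}$, ordered by their largest coordinate degree. They satisfy $\|e_j\|_\infty^2\le3^dj$. Put $K=\lceil\kappa r\rceil$ and $e=(e_1,\dots,e_K)^\top$. Let $\hat V$ be the covariance matrix of $e$ under $\mathbb{P}_n$, and let $D$ be diagonal with entries $(j/K)^\alpha$, where $\alpha=1+2s/d$. The algorithm takes $\epsilon=4/n$ and
\begin{equation}
\delta(x,y)=\{e(x)-e(y)\}^\top\Big\{\Big(1-\frac nm\Big)\hat V+D\Big\}^{-1}\{e(x)-e(y)\}.\label{eq:white}
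\end{equation}
The simulated sample supplies a fraction $n/m$ of the sampling variance of the data, and the weight function supplies the rest.

\subsection{Related methods}

Whitening a growing set of moments is a classical route to efficiency \citep{GT,CF}, and was used for kernel tests by \citet{HBM}. For large $m/n$, the weight based on \eqref{eq:white} resembles a synthetic likelihood \citep{Wood}. \citet{Price} showed in a Gaussian example that synthetic likelihood scales better than ABC with the number of summaries; see also \citet{FNDK}. Enlarged simulated samples appear in \citet{Nguyen26} and, for hierarchical models, in \citet{Luciano}. \citet{Bornn} showed that little is gained by averaging acceptance indicators over several separate samples of size $n$. This does not conflict with our results, in which the weight is a function of the pooled sample.

Our lower bound uses the familiar fact that selection among $N$ candidates shifts a standardized statistic by only $O(\sqrt{\log N})$; see, for example, \citet{RZ}. It is similar in spirit to the theorem of \citet{Janssen} that a goodness-of-fit test has power in only a few directions. \citet{GP} determined the trade-off between observed and simulated sample sizes for likelihood-free testing.

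\section{Theoretical results}\label{sec:theory}

\begin{thm}\label{thm:main}
Let $s>0$ and $L\ge L_0(s,d,p)$. There are constants $\gamma,c,C,n_0>0$ such that, for $n\ge n_0$,
\[
c\Big(\frac mn\log N\Big)^{-s/d}\le\mathcal{R}_s(n,m,N)\le C\Big(\frac mn\log N\Big)^{-s/d}
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $m\ge n$, $N\ge n^p$ and $(m/n)\log N\le n^\gamma$;
\item[(ii)] $s<1$, $m\ge2n$ and $m^{4p+4}\le N\le e^n$.
\end{itemize}
The lower bound holds for all $m\ge n$ and $N\le e^n$. The upper bounds are attained by instances of Algorithm~\ref{alg:is}.
\end{thm}

The lower bound follows from Theorem~\ref{thm:lower}. The upper bounds in cases (i) and (ii) follow from Theorems~\ref{thm:es} and~\ref{thm:hist}, respectively.

\subsection{Lower bound for a generic discrepancy}

The difficulty is not confined to a few models that are chosen in response to the procedure.

\begin{thm}\label{thm:lower}
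There are $L_0$ and a probability distribution $\Lambda$ on exponential families in $\mathcal{F}_s(L_0)$, both depending only on $s,d,p$, with the following property. For each $\beta\in(0,1)$ there are $c_\beta>0$ and $n_\beta$ such that, if $m\ge n\ge n_\beta$ and $N\le e^n$, then every ABC procedure satisfies
\[
\Pr\big(\Bias\ge c_\beta\,r^{-s/d}\big)\ge1-\beta.
\]
The probability is over a model drawn from $\Lambda$ and data drawn from that model at $\theta_0=0$.
\end{thm}

We perturb the score in a direction that is determined by the data. The posterior reacts to this perturbation much faster than any ABC procedure can.

\begin{proof}
\emph{Step 1: the models.} Fix a non-zero $C^\infty$ function $\psi$, supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. For $l\ge0$ and $j\in\{0,\dots,2^l-1\}^d$, let $\psi_{lj}(x)=\psi(2^lx-j)$ and $\eta_l=\frac12(1-2^{-s})2^{-ls}$. For an array $v=(v_{lj})$ with entries in $[-1,1]$, put
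\[
u_v=\sum_l\eta_l\sum_jv_{lj}\psi_{lj}.
\]
The supports at each level are disjoint, so $\|u_v\|_\infty\le1/2$. With $k=\lfloor s\rfloor+1$, we also have
\[
\|\Delta_h^ku_v\|_\infty\le C\sum_l\eta_l\min\{1,(2^l|h|)^k\}\le C|h|^s.
\]
Let $T_v(x)$ be the vector $(\sqrt2\cos(2\pi jx^{(1)}))_{j=1}^p$ with $u_v(x)$ added to its first entry. Here and below, the superscript $(1)$ denotes a first coordinate. Define
\[
f^v_\theta(x)=\exp\{\theta\cdot T_v(x)-A_v(\theta)\},
\]
where $A_v$ is the log normalizing constant. The function $T_v$ is uniformly bounded, has integral zero, and satisfies $\|t\cdot T_v\|_{L^2(\mathbb{X})}\ge|t|/2$ for $t\in\mathbb{R}^p$. The score is $T_v-\nabla A_v(\theta)$. Hence all of these models belong to some $\mathcal{F}_s(L_0)$, and $c|\theta|^2\le A_v(\theta)\le C|\theta|^2$.

Under $\Lambda$, the $v_{lj}$ are IID with density $\cos^2(\pi t/2)$ on $[-1,1]$. Since $f_0^v\equiv1$, the data are uniform and independent of $v$.

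We shall choose constants $Q$, $J$, $\varepsilon_0$ and $H$, in that order. The constants $c$ and $C$ may depend on $Q$, but not on the other three. By Chebyshev's inequality, we can fix $Q$ so that
\begin{equation}
\Big|\sum_iT_v(X_i)\Big|\le Q\sqrt n\label{eq:Q}
\end{equation}
with probability at least $1-\beta/3$. Fix an integer $J\ge9/\beta$.

\emph{Step 2: the direction.} Choose the level $l$ for which $K=2^{ld}$ lies in $[Hr,2^dHr)$. Put $\eta=\eta_l$ and $q=\min(K,n)$. When $H$ and $n$ are large, $\eta$ is small and $q$ is large. Define
\[
B_j=\sum_i\psi_{lj}(X_i),\qquad a_j=\operatorname{sign}(B_j),\qquad a(x)=\sum_ja_j\psi_{lj}(x),\qquad B=\sum_ia(X_i)=\sum_j|B_j|,
\]
with $\operatorname{sign}(0)=0$. At most $q$ of the $a_j$ are non-zero. Thus $|a|\le1$, $\int a=0$ and $\int a^2\le q/K$.

With $\mu=n/K$, we have $\E B_j^2=\mu\int\psi^2$ and $\E B_j^4\le\mu+3\mu^2$. H\"older's inequality gives
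\[
\E|B_j|\ge(\E B_j^2)^{3/2}(\E B_j^4)^{-1/2}\ge c\mu(1+\mu)^{-1/2},
\]
so $\E B\ge c\sqrt{nq}$. Also $\E B\le\min(n,\sqrt{nK})=\sqrt{nq}$, and $\operatorname{Var}B\le2n$ by the Efron--Stein inequality. Therefore, for large $q$,
\begin{equation}
c\sqrt{nq}\le B\le2\sqrt{nq}\label{eq:B}
\end{equation}
with probability at least $1-\beta/3$. Fix data that satisfy \eqref{eq:B}.

Write $v+ta$ for the array obtained by adding $ta_j$ to each $v_{lj}$ at the chosen level. Let $\mathcal{G}$ be the set of arrays with entries in $[-1,1]$ that satisfy \eqref{eq:Q} and for which $\Bias\le\varepsilon_0\eta$. Suppose that
\begin{equation}
v\in\mathcal{G},\qquad v+t_1a\in\mathcal{G},\qquad0<t_1\le q^{-1/2}.\label{eq:pair}
\end{equation}
Along the segment $v+ta$, $0\le t\le t_1$, we have
\begin{equation}
\partial_t\log f_\theta^{v+ta}(x)=\eta\,\theta^{(1)}\{a(x)-P_\theta a\},\qquad|P_\theta a|\le C|\theta|,\label{eq:dt}
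\end{equation}
where $P_\theta$ refers to the model at time $t$.

\emph{Step 3: the response of the posterior.} Let $\Pi_t$ be the posterior at time $t$. By \eqref{eq:B}, inequality \eqref{eq:Q} holds along the whole segment with $Q+2$ in place of $Q$. The density of $z=\sqrt n\theta$ under $\Pi_t$ therefore lies between $ce^{-C|z|^2}$ and $Ce^{-c|z|^2}$ on $\sqrt n\,\mathbb{T}$. Let $\varphi$ be the indicator of $\{\theta^{(1)}>0\}$. Then
\[
\operatorname{Cov}_{\Pi_t}(\varphi,\theta^{(1)})\ge\Pi_t(1-\varphi)\,\Pi_t(\varphi\theta^{(1)})\ge c/\sqrt n.
\]
By \eqref{eq:dt} and \eqref{eq:B}, there is $c_1\in(0,1)$, not depending on $H$, such that for large $q$
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}\Pi_t(\varphi)=\eta\operatorname{Cov}_{\Pi_t}\big(\varphi,\theta^{(1)}(B-nP_\theta a)\big)\ge\eta\Big(\frac{cB}{\sqrt n}-C\Big)\ge c_1\eta\sqrt q.\label{eq:fast}
\end{equation}
We set $\varepsilon_0=c_1/(13J^2)$.

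\emph{Step 4: the response of the procedure.} Put $R=\eta^{-1/4}$ and $I=\{k:\sqrt n|\theta_k|\le R\}$. Let $\nu_t$ be the expectation of $\hat\Pi^I$, given the data, when the simulator is the model at time $t$. Put $S_k=\sum_{i=1}^m\{a(Y_{ki})-P_{\theta_k}a\}$. Given the parameter draws, $U$ and the other samples, $S_k$ has mean zero. Moreover, $\hat\Pi^{I\setminus\{k\}}$ does not depend on $\Y_k$. Differentiating the joint density of the simulated samples thus gives, for $0\le g\le1$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\nu_t(g)=\eta\,\E\sum_{k\in I}\big\{\hat\Pi^I(g)-\hat\Pi^{I\setminus\{k\}}(g)\big\}\,\theta_k^{(1)}S_k.
\]
By \eqref{eq:delete}, the term in braces is at most $\omega_k^I$ in absolute value. These weights sum to at most one, so the Cauchy--Schwarz inequality yields
\begin{equation}
\Big|\frac{\mathrm{d}}{\mathrm{d}t}\nu_t(g)\Big|\le\frac{\eta}{\sqrt n}\,\nu_t(|z|^2)^{1/2}\,\big(\E\max_kS_k^2\big)^{1/2}.\label{eq:sens}
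\end{equation}

Given $\theta_k$, the summands of $S_k$ are independent, centered, bounded by $2$, and have variance at most $L_0q/K$. For $\lambda>0$, this implies $\E e^{\pm\lambda S_k}\le e^{\Upsilon}$, where $\Upsilon=L_0(mq/K)\lambda^2e^{2\lambda}$. A union bound gives
\[
\Pr\big\{\lambda\max_k|S_k|>\log(2N)+\Upsilon+x\big\}\le e^{-x},
\]
and hence $(\E\max_kS_k^2)^{1/2}\le(4\log N+\Upsilon)/\lambda$. Take $\lambda=(\log H)(\log N)/(4\sqrt{nq})$. Since $\log N\le\min(n,r)\le q$, we have $\lambda\le(\log H)/4$. Using $m\log N\le nK/H$, we obtain
\[
\big(\E\max_kS_k^2\big)^{1/2}\le\zeta\sqrt{nq},\qquad\zeta=\frac{16}{\log H}+\frac{L_0\log H}{4\sqrt H}.
\]
Note that $\zeta\to0$ as $H\to\infty$. Inequality \eqref{eq:sens} becomes
\begin{equation}
\Big|\frac{\mathrm{d}}{\mathrm{d}t}\nu_t(g)\Big|\le\zeta\eta\sqrt q\;\nu_t(|z|^2)^{1/2}.\label{eq:slow}
\end{equation}

\emph{Step 5: comparison.} At $t\in\{0,t_1\}$, the expected weight of the draws outside $I$ is at most $\varepsilon_0\eta+Ce^{-cR^2}$. For large $H$, this is at most $2\varepsilon_0\eta$. By \eqref{eq:delete},
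\begin{equation}
\TV(\nu_t,\Pi_t)\le3\varepsilon_0\eta,\qquad t\in\{0,t_1\}.\label{eq:ends}
\end{equation}
Every $\nu_t$ is supported on $\{|z|\le R\}$, so $\nu_0(|z|^2)\le C+3\varepsilon_0\eta R^2\le C$. Apply \eqref{eq:slow} to $g=\min(|z|^2/R^2,1)$, and bound its last factor by $R$. For large $H$, this gives
\[
\nu_t(|z|^2)\le C+\zeta\eta R^3\le C,\qquad0\le t\le t_1.
\]
Now apply \eqref{eq:slow} to $\varphi$. For large $H$, we get $|\nu_{t_1}(\varphi)-\nu_0(\varphi)|\le\frac12c_1\eta\sqrt q\,t_1$. Together with \eqref{eq:fast} and \eqref{eq:ends}, this implies $\frac12c_1\sqrt q\,t_1\le6\varepsilon_0$. Thus \eqref{eq:pair} forces $t_1<J^{-2}q^{-1/2}$.

\emph{Step 6: the set $\mathcal{G}$ is small.} Let $\tau_i=iJ^{-2}q^{-1/2}$ for $0\le i<J$. By Step 5, the translates $\mathcal{G}-\tau_ia$ are disjoint. The square root of the density of $v_{lj}$ is absolutely continuous on $\mathbb{R}$, and its derivative has $L^2$ norm $\pi/2$. A shift by $\tau$ therefore moves it by at most $\pi\tau/2$ in $L^2$. Squared Hellinger distances are subadditive over products, and at most $q$ coordinates are shifted. Hence
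\[
\Lambda(\mathcal{G}-\tau_ia)\ge\Lambda(\mathcal{G})-\frac\pi2\tau_i\sqrt q\ge\Lambda(\mathcal{G})-\frac2J.
\]
Summing over $i$ gives $\Lambda(\mathcal{G})\le3/J\le\beta/3$. After adding the failure probabilities of \eqref{eq:Q} and \eqref{eq:B}, we find that $\Bias>\varepsilon_0\eta$ with probability at least $1-\beta$. Finally, $\eta\ge c(Hr)^{-s/d}$.
\end{proof}

We note three consequences. First, a union bound shows that the conclusion holds simultaneously for any fixed number of procedures. It therefore also holds for an oracle that selects among them with knowledge of the model and the data.

Second, consider any sequence of procedures as in Theorem~\ref{thm:lower}, with $n\to\infty$. For each large $n$, the models with $\E\,\Bias\ge c_\beta r^{-s/d}/2$ have $\Lambda$-probability at least $1-2\beta$. By the reverse Fatou lemma, $\limsup r^{s/d}\,\E\,\Bias>0$ for $\Lambda$-almost every fixed model.

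Third, Steps 2--6 do not use the particular form of $\eta_l$ until the last line. With $\eta_l$ proportional to $2^{-l^2}$, the models are infinitely differentiable and the lower bound is $\exp\{-C(1+\log r)^2\}$. For $m=n$, this still decays more slowly than every power of $N$.

The next result shows that a better sampler for $\theta$, such as a Markov chain, cannot rescue a given acceptance rule.

\begin{cor}\label{cor:mcmc}
Let $W\in[0,1]$ be any function of the observed sample and one simulated sample. Let $m\ge n$ and $m^{2p+2}\le N\le e^n$, with $n$ large. In the setting of Theorem~\ref{thm:lower}, with probability at least $1-\beta$,
\[
\sup_\theta\E_\theta W\le N^{-1/2}\qquad\text{or}\qquad\TV(\Pi_W,\Pi)\ge\tfrac12c_\beta\,r^{-s/d}.
\]
\end{cor}

\begin{proof}
Consider the procedure that accepts each of $N$ prior draws with probability $W_k$, and weights the accepted draws equally. Given at least one acceptance, its expected output is $\Pi_W$. By A1, $\E_{\theta'}W\ge c\,\E_\theta W$ whenever $|\theta-\theta'|\le1/m$. If $\sup_\theta\E_\theta W>N^{-1/2}$, the acceptance probability is therefore at least $cm^{-p}N^{-1/2}$, and so $\Bias\le\TV(\Pi_W,\Pi)+e^{-cm}$. Since $r\le m$, the claim follows from Theorem~\ref{thm:lower}.
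\end{proof}

\subsection{Upper bounds for energy statistics}

\begin{thm}\label{thm:es}
For suitable $\kappa$, there are $\gamma,C>0$ such that
\[
\sup_{f\in\mathcal{F}_s(L),\,\theta_0}\E\,\Err\le Cr^{-s/d}\qquad\text{whenever }N\ge n^p\text{ and }r\le n^\gamma,
\]
for each of the following algorithms:
\begin{itemize}
\item[(a)] Euclidean ES-ABC, when $s<(d+1)/2$, with $\kappa$ depending only on $d$;
\item[(b)] whitened ES-ABC, for every $s>0$ and $m\ge n$, with $\kappa$ depending only on $s,d,L$.
\end{itemize}
\end{thm}

The proof requires two lemmas. The first is Bousquet's inequality \citep[Thm.~12.5]{BLM}, applied to the unit ball of a Hilbert space, together with Jensen's inequality for the mean. All Hilbert spaces below are real and separable.

\begin{lem}\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be IID centered vectors in a Hilbert space, with $\|\xi_i\|\le B$ and covariance operator $\Gamma$. For an absolute constant $C$ and each $x>0$, with probability at least $1-e^{-x}$,
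\[
\Big\|n^{-1/2}\sum_i\xi_i\Big\|\le2\sqrt{\tr\Gamma}+C\sqrt{\|\Gamma\|x}+CBx/\sqrt n.
\]
\end{lem}

The expected weights can be exponentially small, so we need a Gaussian approximation with relative error. We obtain it by the classical saddlepoint device of shifting a contour.

\begin{lem}\label{lem:gauss}
Let $\xi_1,\dots,\xi_m$ be as in Lemma~\ref{lem:conc}, let $S=m^{-1/2}\sum_i\xi_i$, and let $\|a\|\le B$. If $B\ge2$ and $B^6\le c\sqrt m$, then
\[
\E\,e^{-\|S-a\|^2/2}=\frac{\exp\{-\frac12\langle a,(\Id+\Gamma)^{-1}a\rangle\}}{\det(\Id+\Gamma)^{1/2}}\Big\{1+O\Big(\frac{B^6}{\sqrt m}+e^{-B^2}\Big)\Big\}.
\]
The constants are absolute.
\end{lem}

\begin{proof}
By projecting and passing to the limit, it suffices to work in $\mathbb{R}^k$. For $w\in\mathbb{C}^k$, let $F(w)=e^{w\cdot\Gamma w/2}\,\E e^{iw\cdot S}$, where the dot product is bilinear. Fourier inversion gives
\[
\E\,e^{-|S-a|^2/2}=(2\pi)^{-k/2}\int_{\mathbb{R}^k}\exp\big\{-\tfrac12w\cdot(\Id+\Gamma)w-iw\cdot a\big\}F(w)\dd w.
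\]
The integrand is entire, and it decays like a Gaussian on horizontal strips because $S$ is bounded. We may thus shift the contour to $w=t-iu$, where $u=(\Id+\Gamma)^{-1}a$. The right-hand side becomes the stated leading factor times $\E F(Z-iu)$, where $Z\sim\mathcal{N}(0,(\Id+\Gamma)^{-1})$.

Put $M(t)=(\E|t\cdot\xi_1|^3)^{1/3}$, and note that $|u\cdot\xi_1|\le B^2$. If $M(t)\le4B^2$, then $w=t-iu$ satisfies $|w\cdot\Gamma w|\le25B^4$ and
\[
\E e^{iw\cdot\xi_1/\sqrt m}=1-\frac{w\cdot\Gamma w}{2m}+O(B^6m^{-3/2}).
\]
Taking the $m$th power shows that $F(t-iu)=1+O(B^6/\sqrt m)$ for such $t$. In particular, $F(-iu)\le2$.

For arbitrary $t$, we have $|F(t-iu)|\le e^{t\cdot\Gamma t/2}F(-iu)\le2e^{t\cdot\Gamma t/2}$. The event $\{M(Z)>4B^2\}$ therefore contributes at most
\[
3\det(\Id+\Gamma)^{1/2}\Pr\{M(Z')>4B^2\}
\]
to $\E|F(Z-iu)-1|$, where $Z'$ is standard normal. The function $M$ is $B$-Lipschitz, and $\E M(Z')\le2B\le B^2$. By Gaussian concentration, the probability is at most $e^{-9B^2/2}$. Since $\det(\Id+\Gamma)\le e^{\tr\Gamma}\le e^{B^2}$, the lemma follows.
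\end{proof}

We now treat both algorithms together. Put $b=n^{1/200}$. Let $\Phi$ be a non-random map from $\mathbb{X}$ into a Hilbert space, with $\|\Phi\|\le b$. Let $\Omega$ be a positive self-adjoint operator that depends on $\X$ and satisfies $\|\Omega-\Id\|\le n^{-1/3}$ with probability at least $1-C/n$. Consider the weight
\begin{equation}
W=\exp\Big\{-\frac n2\big\|\Omega^{1/2}(\mathbb{P}_n-\mathbb{Q}_m)\Phi\big\|^2\Big\}.\label{eq:W}
\end{equation}
Define an operator into $L^2(P_0)$ by $\mathsf{T}u=\langle u,\Phi-P_0\Phi\rangle$. Then $\Sigma=\mathsf{T}^*\mathsf{T}$ is the covariance of $\Phi$ under $P_0$. Set
\[
\mathsf{S}_j=\mathsf{T}(\Id+j\rho\Sigma)^{-1}\mathsf{T}^*\quad(j=1,2),\qquad\Gamma=\rho\Sigma^2(\Id+\rho\Sigma)^{-2}.
\]

\begin{prop}\label{prop:general}
Let $f\in\mathcal{F}_s(L)$, $m\ge n$ and $n^p\le N\le e^b$. Suppose that, for some $\eta>0$,
\begin{gather}
\|g-P_0g-\mathsf{S}_1g\|_{L^2(P_0)}\le\eta\|g\|_{(s)}\quad\text{for all }g,\label{eq:B1}\\
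\log\det(\Id+\rho\Sigma)+\tr\Gamma\le\tfrac1{100}\log N,\qquad\|\Gamma\|\le2.\label{eq:B2}
\end{gather}
Then Algorithm~\ref{alg:is} with the weight \eqref{eq:W} satisfies $\E\,\Err\le C(\eta+n^{-c})$.
\end{prop}

\begin{proof}
We may assume that $\eta$ is small and $n$ is large. Write $\dot\ell=\dot\ell_{\theta_0}$. Outside an event of probability $C/n$, we have
\begin{equation}
\|\Omega-\Id\|\le n^{-1/3},\qquad\|\G\Phi\|\le b^2,\qquad\sup_\theta|\G\dot\ell_\theta|\le b,\qquad\|\G\nabla^2_\theta\ell_{\theta_0}\|\le b.\label{eq:event}
\end{equation}
The second bound follows from Lemma~\ref{lem:conc}. The last two follow from Hoeffding's inequality, with a grid of mesh $n^{-1/2}$ for the supremum. We work on the event \eqref{eq:event}.

\emph{Step 1: distant parameters.} Let $u=(\Id+\rho\Sigma)^{-1}\mathsf{T}^*h_\theta$, so that $\mathsf{T}u=\mathsf{S}_1h_\theta$. By \eqref{eq:ident} and \eqref{eq:B1},
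\[
\|u\|^2\le P_0(h_\theta\mathsf{S}_1h_\theta)\le C,\qquad\langle u,(P_\theta-P_0)\Phi\rangle\ge(c-C\eta)|\theta-\theta_0|.
\]
Hence $a_\theta=\sqrt n(\mathbb{P}_n-P_\theta)\Phi$ satisfies $\|a_\theta\|\ge c|z|-b^2$. If $|z|>b^4$, then Lemma~\ref{lem:conc} shows that $\sqrt n\|(\mathbb{Q}_m-P_\theta)\Phi\|\le\|a_\theta\|/2$ with probability at least $1-e^{-cb^6}$. Thus
\begin{equation}
\E_\theta W^2\le\E_\theta W\le2e^{-cb^6},\qquad|z|>b^4.\label{eq:far}
\end{equation}

\emph{Step 2: nearby parameters.} Let $|z|\le b^4$ and $y_z=\G\Phi-\mathsf{T}^*(z\cdot\dot\ell)$. By A1, $\|y_z\|\le Cb^5$ and $\|a_\theta-y_z\|\le Cb^9/\sqrt n$. For $j=1,2$, apply Lemma~\ref{lem:gauss} to $W^j$, with
\[
\xi_i=\sqrt{j\rho}\,\Omega^{1/2}\{\Phi(Y_i)-P_\theta\Phi\},\qquad a=\sqrt j\,\Omega^{1/2}a_\theta,\qquad B=Cb^5.
\]
The covariance of $\xi_i$ differs from $j\rho\Sigma$ by at most $Cb^2n^{-1/3}$ in trace norm. Replacing it by $j\rho\Sigma$, and $a$ by $\sqrt j\,y_z$, changes the logarithm of the leading factor by at most $Cb^{12}n^{-1/3}$. Therefore, uniformly in $|z|\le b^4$,
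\begin{equation}
\E_\theta W^j=\det(\Id+j\rho\Sigma)^{-1/2}\,e^{-jq_j(z)/2}\,\{1+O(n^{-1/4})\},\label{eq:local}
\end{equation}
where
\[
q_j(z)=\langle y_z,(\Id+j\rho\Sigma)^{-1}y_z\rangle=q_j(0)-2z\cdot G_j+z^\top\mathcal{I}_jz,\qquad G_j=\G\mathsf{S}_j\dot\ell,\qquad\mathcal{I}_j=P_0\{\dot\ell\,(\mathsf{S}_j\dot\ell)^\top\}.
\]
Let $G_0=\G\dot\ell$, and let $\mathcal{I}_0$ be the Fisher information. Condition \eqref{eq:B1} gives
\begin{equation}
\|\mathcal{I}_1-\mathcal{I}_0\|\le C\eta,\qquad\E|G_1-G_0|\le C\eta.\label{eq:close}
\end{equation}
The operators $\mathsf{S}_1$ and $\mathsf{S}_2$ are functions of $\mathsf{T}\mathsf{T}^*$, and $\mathsf{S}_1/2\preceq\mathsf{S}_2\preceq\mathsf{S}_1$. So for both values of $j$, the eigenvalues of $\mathcal{I}_j$ lie in $[c,C]$ and $\|\mathsf{S}_j\dot\ell\|_{L^2(P_0)}\le C$. We also have the crude bounds $\|\mathsf{S}_j\dot\ell\|_\infty\le Cb^2$ and $|G_j|\le Cb^3$.

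\emph{Step 3: the pseudo-posterior.} For $|z|\le1$, \eqref{eq:local} gives $\E_\theta W\ge e^{-Cb^4}$. By \eqref{eq:far}, the region $|z|>b^4$ therefore has exponentially small mass under $\Pi_W$. The prior is positive and Lipschitz, so \eqref{eq:local} shows that the law of $z$ under $\Pi_W$ is within $Cn^{-1/4}$ of $\mathcal{N}(\mathcal{I}_1^{-1}G_1,\mathcal{I}_1^{-1})$ in total variation.

By \eqref{eq:event}, the log likelihood ratio against $\theta_0$ is at most $b|z|-c|z|^2$ everywhere. For $|z|\le b^4$, it equals $z\cdot G_0-\frac12z^\top\mathcal{I}_0z+O(b^{12}/\sqrt n)$. So the law of $z$ under $\Pi$ is within $Cn^{-1/4}$ of $\mathcal{N}(\mathcal{I}_0^{-1}G_0,\mathcal{I}_0^{-1})$. Comparing the two normal laws gives
\begin{equation}
\TV(\Pi_W,\Pi)\le C\big\{n^{-1/4}+|G_1-G_0|+\|\mathcal{I}_1-\mathcal{I}_0\|(1+|G_0|)\big\}.\label{eq:tv}
\end{equation}
By \eqref{eq:close}, the right-hand side has expectation at most $C(\eta+n^{-1/4})$.

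\emph{Step 4: the Monte Carlo error.} To bound the numerator of $\chi$, integrate \eqref{eq:local} with $j=2$ and use \eqref{eq:far}. To bound its denominator, integrate \eqref{eq:local} with $j=1$ over $|z|\le1$, where the average of $e^{z\cdot G_1}$ is at least one. This gives
\[
\chi\le1+Cn^{p/2}\det(\Id+\rho\Sigma)\exp\{q_1(0)-q_2(0)+C|G_2|^2\}.
\]
We have $q_1(0)-q_2(0)\le\|\G\Psi\|^2$, where $\Psi=(\rho\Sigma)^{1/2}(\Id+\rho\Sigma)^{-1}\Phi$. This map has norm at most $b$ and covariance $\Gamma$. For $1\le x\le b$, Lemma~\ref{lem:conc} shows that
\[
\|\G\Psi\|^2\le8\tr\Gamma+Cx,\qquad|G_2|^2\le Cx,
\]
outside an event of probability $2e^{-x}$. Take $x=c\log N$ with $c$ small. By \eqref{eq:B2}, we then have $\chi\le Cn^{p/2}N^{1/4}\le CN^{3/4}$. The Monte Carlo error in \eqref{eq:mc} is thus at most $CN^{-1/8}$. Adding \eqref{eq:tv} and the probabilities of the exceptional events completes the proof.
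\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:es}]
We may assume that $n$ is large. For $\gamma$ small enough, $\log N\le r\le b$ and $n^{-c}\le r^{-s/d}$. It thus suffices to verify the hypotheses of Proposition~\ref{prop:general} with $\eta\le Cr^{-s/d}$. Fix $g$ with $\|g\|_{(s)}\le1$.

(a) Put $K=\kappa\log N$ and $t=K^{1+1/d}$. By \eqref{eq:feature}, the weight has the form \eqref{eq:W} with $\Phi=\sqrt t\,\Phi_1$, $\Omega=\Id$ and $\rho=1$. For small $\gamma$, we have $\|\Phi\|\le b$.

Extend $g$ as in the definition of $\|g\|_{(s)}$, and let $\hat g$ be its Fourier transform. Apply Plancherel's theorem to $\Delta_h^{\lfloor s\rfloor+1}g$ and average over $|h|\le1/R$. For $R\ge1$, this gives the first of the bounds
\[
\int_{|\omega|>R}|\hat g|^2\le CR^{-2s},\qquad\int_{|\omega|\le R}|\hat g|^2|\omega|^{d+1}\le CR^{d+1-2s}.
\]
The second follows by dyadic summation, since $2s<d+1$. Let $R=K^{1/d}$, and let $g_R$ be the part of $g$ with frequencies $|\omega|\le R$. By \eqref{eq:phi1}, $g_R-g_R(0)=\langle u,\Phi\rangle$ for some $u$ with $\|u\|^2\le Ct^{-1}R^{d+1-2s}=CK^{-2s/d}$. Since $\mathsf{S}_1g$ is the ridge regression fit of $g-P_0g$,
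\[
\|g-P_0g-\mathsf{S}_1g\|^2_{L^2(P_0)}\le\|g-P_0g-\mathsf{T}u\|_{L^2(P_0)}^2+\|u\|^2\le CK^{-2s/d}.
\]
This proves \eqref{eq:B1}.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of $\Phi_1$, whose sum is at most $\sqrt d$. Cut $\mathbb{X}$ into $k^d$ equal cubes. Every $\Phi_1(x)$ is within squared distance $\sqrt d/k$ of the span of the images of their centers. Hence $\sum_{j>k^d}\lambda_j\le\sqrt d/k$, and so $\lambda_j\le C_dj^{-1-1/d}$. It follows that
\[
\tr\Gamma\le\log\det(\Id+\Sigma)\le\int_0^\infty\log\{1+C_d(K/x)^{1+1/d}\}\dd x=C_d'K.
\]
Since $\|\Gamma\|\le1$, condition \eqref{eq:B2} holds with $\kappa=1/(200C_d')$.

(b) Let $V$ be the covariance matrix of $e$ under $P_0$. By A1, $V\preceq L\,\Id$. Put $F=(1-\rho)V+D$ and $\hat F=(1-\rho)\hat V+D$. The weight has the form \eqref{eq:W} with
\[
\Phi=F^{-1/2}e,\qquad\Omega=F^{1/2}\hat F^{-1}F^{1/2}.
\]
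Since $F\succeq K^{-\alpha}\Id$, we have $\|\Phi\|^2\le CK^{\alpha+2}$. Hoeffding's inequality, applied entrywise, gives
\[
\|\Omega^{-1}-\Id\|\le K^\alpha\|\hat V-V\|\le CK^{\alpha+2}b/\sqrt n
\]
with probability at least $1-C/n$. For small $\gamma$, the requirements on $\Phi$ and $\Omega$ are therefore met.

Define $\mathsf{E}u=u\cdot(e-P_0e)$. Then $V=\mathsf{E}^*\mathsf{E}$, $\mathsf{T}=\mathsf{E}F^{-1/2}$, and
\[
\mathsf{S}_1=\mathsf{E}(F+\rho V)^{-1}\mathsf{E}^*=\mathsf{E}(V+D)^{-1}\mathsf{E}^*.
\]
This is the ridge regression fit with penalty $u^\top Du$, whatever the value of $\rho$. Let $g_j$ be the Legendre coefficients of $g$. Jackson's theorem approximates $g$ uniformly to within $Ck^{-s}$ by polynomials of degree less than $k$ in any one coordinate \citep[Ch.~7]{DL}. Applying it to each coordinate gives $\sum_{j>J}g_j^2\le CJ^{-2s/d}$ for all $J\ge1$. With $u=(g_1,\dots,g_K)$, dyadic summation yields
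\[
\|g-P_0g-\mathsf{S}_1g\|^2_{L^2(P_0)}\le L\sum_{j>K}g_j^2+\sum_{j\le K}(j/K)^\alpha g_j^2\le CK^{-2s/d}.
\]
This proves \eqref{eq:B1}.

If $\rho\le1/2$, then $\Sigma=F^{-1/2}VF^{-1/2}\preceq2\,\Id$. Thus $\log\det(\Id+\rho\Sigma)\le2\rho K$ and $\Gamma\preceq4\rho\,\Id$. If $\rho>1/2$, then $\Gamma\preceq2\,\Id$ and
\[
\det(\Id+\rho\Sigma)=\frac{\det(V+D)}{\det F}\le\prod_{j=1}^K\{1+L(K/j)^\alpha\}\le e^{CK}.
\]
In both cases $\|\Gamma\|\le2$, and the sum in \eqref{eq:B2} is at most $C\rho K\le C(\kappa\log N+1)$. So \eqref{eq:B2} holds for small $\kappa$.
\end{proof}

\subsection{Behavior for large simulation budgets}

When $s<1$, the restriction $r\le n^\gamma$ can be removed by using a weight whose expectation is known exactly. Cut $\mathbb{X}$ into $K$ equal cubes, where $K$ is the largest $d$th power of an integer that does not exceed $\max(1,r/4)$. Let $t=(t_j)$ and $(M_j)$ be the cell counts of the observed and simulated samples. Set
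\begin{equation}
W=W_t=\binom mn^{-1}\prod_{j=1}^K\binom{M_j}{t_j}.\label{eq:hyper}
\end{equation}
This is the fraction of simulated subsamples of size $n$ that have counts $t$. It is the classical unbiased estimator of the multinomial probability $p_\theta(t)$. In Algorithm~\ref{alg:is}, it corresponds to $\mathcal{D}=-\log W_t\in[0,\infty]$ with exponential weights.

\begin{thm}\label{thm:hist}
Let $s<1$ and $m\ge2n$. For every $N$, Algorithm~\ref{alg:is} with the weight \eqref{eq:hyper} satisfies
\[
\sup_{f\in\mathcal{F}_s(L),\,\theta_0}\E\,\Err\le C\big(r^{-s/d}+n^pN^{-1/4}\big).
\]
\end{thm}

In case (ii) of Theorem~\ref{thm:main}, we have $n^pN^{-1/4}\le1/m\le r^{-s/d}$, as required.

\begin{proof}
We may assume that $r$ is large, so that $K\le r/4$ and $\eta=K^{-s/d}\le Cr^{-s/d}$ is small.

\emph{Step 1: the pseudo-posterior.} Let $\bar f_\theta$ be the cellwise average of $f_\theta$. Let $Z(\theta)$ and $\bar Z(\theta)$ be the likelihood ratios against $\theta_0$ in the models $f$ and $\bar f$. Then $\Pi_W$ is the posterior in the model $\bar f$, and
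\[
\TV(\Pi_W,\Pi)\le\int|Z/\bar Z-1|\dd\Pi_W.
\]
Condition on the cells that contain the observations. Then $Z/\bar Z$ is a product of $n$ independent factors of mean one. By \eqref{eq:ident}, $\ell_\theta-\ell_{\theta_0}$ varies by at most $C\eta|\theta-\theta_0|$ on a cell, so each factor is within $C\eta|\theta-\theta_0|$ of one. The conditional mean of $|Z/\bar Z-1|$ is therefore at most
\[
\min\big\{2,(e^{C\eta^2|z|^2}-1)^{1/2}\big\}\le C\eta|z|.
\]
It follows that $\E\,\TV(\Pi_W,\Pi)\le C\eta\,\E\,\Pi_W(|z|)$.

Apply \eqref{eq:ident} to $h_\theta$ and to its difference from its cellwise average. For small $\eta$, this shows that $\|\bar f_\theta-\bar f_{\theta_0}\|_1\ge c|\theta-\theta_0|$. By Pinsker's inequality and A1,
\[
-\Xi|z|-C|z|^2\le\log\bar Z(\theta)\le\Xi|z|-c|z|^2,\qquad\Xi=\sup_\theta|\G\nabla_\theta\log\bar f_\theta|.
\]
The functions in the supremum are bounded and Lipschitz in $\theta$, so $\E\,\Xi\le C$ \citep[Ex.~19.7 and Cor.~19.35]{vdV}. The integral of $\bar Z$ in $z$ is at least $ce^{-\Xi}$. For large $C'$, the integral of $|z|\bar Z$ over $|z|>C'(1+\Xi)$ is at most $Ce^{-\Xi}$. Hence $\Pi_W(|z|)\le C(1+\Xi)$, and $\E\,\TV(\Pi_W,\Pi)\le C\eta$.

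\emph{Step 2: the Monte Carlo error.} Fix $\theta$. Let $\mathsf{U}$ map a symmetric function of $n$ cell labels to its average over all subsets of size $n$ of $m$ labels, with $L^2$ norms taken under $P_\theta$. The indicators of the count vectors $t$, divided by $p_\theta(t)^{1/2}$, form an orthonormal basis of its domain. So its squared Hilbert--Schmidt norm is $\sum_t\E_\theta W_t^2/p_\theta(t)$.

We can also compute this norm from the Hoeffding decomposition \citep[Ch.~11--12]{vdV}. Its $k$th component consists of the sums, over all subsets of size $k$, of a symmetric and completely degenerate kernel. This component has dimension $\binom{K+k-2}k$. The summands are orthogonal, so on this component $\mathsf{U}$ multiplies squared norms by $\binom nk/\binom mk\le\rho^k$. Since $\rho\le1/2$,
\[
\sum_t\frac{\E_\theta W_t^2}{p_\theta(t)}\le\sum_{k\ge0}\binom{K+k-2}k\rho^k=(1-\rho)^{-(K-1)}\le e^{2\rho K}\le N^{1/2}.
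\]
Let $\bar p(t)=\int p_\theta(t)\pi(\theta)\dd\theta$. Restricting the integral to a ball of radius $1/n$ shows that $\bar p(t)\ge cn^{-p}p_\theta(t)$ for every $\theta$. Therefore
\[
\E\chi=\sum_t\frac{p_{\theta_0}(t)}{\bar p(t)^2}\int\E_\theta W_t^2\,\pi(\theta)\dd\theta\le Cn^{2p}N^{1/2},
\]
and \eqref{eq:mc} completes the proof.
\end{proof}

Smoother classes are contained in rougher ones, after a change of $L$. Theorem~\ref{thm:hist} thus shows that, for every $s>0$, any error $\tau$ can be attained with $mN$ polynomial in $n$ and $1/\tau$.

\subsection{Behavior when $m<n$}

Simulated samples that are shorter than the data by a constant factor do not recover the posterior at any cost.

\begin{prop}\label{prop:short}
Fix $a\in(0,1)$ and one of the exponential families $f^v$ from Theorem~\ref{thm:lower}, with $\theta_0=0$. Let $\phi$ be the standard normal density on $\mathbb{R}^p$. Along any sequence of instances of Algorithm~\ref{alg:is} with $n\to\infty$, $m\le an$ and arbitrary $N$,
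\[
\Bias\ge\int\{\phi(x)-a^{p/2}\phi(0)\}_+\dd x-o_P(1).
\]
\end{prop}

\begin{proof}
A discrepancy can ignore simulated points, so we may take $m=\lfloor an\rfloor$. Given the observed and simulated samples, the weights are fixed and $\theta_k$ has the posterior density $\pi(\theta\mid\Y_k)$. Thus $\E[\hat\Pi\mid\X]$ is a mixture of posteriors based on $m$ points. For any such sample $\mathbf{y}$, put $y_*=\sum_iT_v(y_i)-m\nabla A_v(\theta)$. Uniformly in $\mathbf{y}$ and $|\theta|\le n^{-1/4}$,
\[
\frac1{\pi(\theta\mid\mathbf{y})}\ge\{1-o(1)\}\int_{|t|\le m^{-2/5}}\exp\Big\{t\cdot y_*-\frac m2t^\top\nabla^2A_v(\theta)t\Big\}\dd t.
\]
By symmetry, $e^{t\cdot y_*}$ can be replaced by $\cosh(t\cdot y_*)\ge1$. The mixture density is therefore at most $\{1+o(1)\}m^{p/2}\phi(0)(\det\mathcal{I}_0)^{1/2}$ on $|\theta|\le n^{-1/4}$. By the Bernstein--von Mises theorem, $\Pi$ is within $o_P(1)$ in total variation of a normal law with mean $O_P(n^{-1/2})$ and covariance $(n\mathcal{I}_0)^{-1}$. Integrating the excess of this normal density over the bound proves the claim.
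\end{proof}

\section{Illustration}\label{sec:ill}

A Gaussian example shows where the quantity $r$ comes from. Suppose that $K$ standardized features of the data form a vector $X\sim\mathcal{N}(u,\Id)$, and that the same features of a simulated sample form $Y\sim\mathcal{N}(u,\rho\,\Id)$, with $\rho=n/m<1$. The analogue of \eqref{eq:white}, without the ridge term, is
\[
W=\exp\Big\{-\frac{|X-Y|^2}{2(1-\rho)}\Big\}.
\]
Its expectation over $Y$ is proportional to the exact likelihood $e^{-|X-u|^2/2}$. Its relative second moment, averaged over $X$, is $(1-\rho)^{-K}$. For $K=100$, this is about $10^{30}$ when $m=2n$, and about $2.7$ when $m=100n$. For $\rho\le1/2$, it stays below $N$ as long as $K\le r/2$. Thus $N$ draws suffice for a number of features of order $r$, and these features approximate a score of smoothness $s$ to within order $r^{-s/d}$. Theorem~\ref{thm:lower} shows that no other weight does better.

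Table~\ref{tab:cost} restates Theorem~\ref{thm:main} and Proposition~\ref{prop:short} in terms of cost.

\begin{table}[h]
\centering
\caption{Simulation cost of worst-case error $\tau$, for $n^{-\gamma s/(2d)}\le\tau\le(\log n)^{-s/d}$ and large $n$.}
\label{tab:cost}
\begin{tabular}{lll}
\toprule
Simulated sample size & Number of samples & Method\\
\midrule
$m\le an$, with $a<1$ & no $N$ suffices & any instance of Algorithm~\ref{alg:is}\\
$m=n$ & $N\ge\exp(c\tau^{-d/s})$ is necessary & any ABC procedure\\
$m=n$ & $N=\lceil\exp(C\tau^{-d/s})\rceil$ suffices & Euclidean ES if $s<(d+1)/2$; whitened ES\\
$m=\lceil Cn\tau^{-d/s}/\log n\rceil$ & $N=n^p$ suffices & whitened ES\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We have determined the optimal rate at which summary-free ABC approaches the exact posterior in regular models. The rate depends on the simulation effort only through $(m/n)\log N$. With $m=n$, no discrepancy improves on the rate of the Euclidean ES when $s<(d+1)/2$, and neither does averaging. That rate is logarithmic in the cost. Larger simulated samples, with a weight function adjusted to their size, make it polynomial.

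The results have some limits. The upper bounds assume IID data on a cube, with densities bounded above and below. For $s\ge1$, they match the lower bound only when $r\le n^\gamma$. We have not identified sharp constants, nor calibrated $\kappa$ for practical use. Finally, Definition~\ref{def:proc} does not cover regression adjustment or summaries that are learned from the whole table of simulations. When $m=n$, Theorem~\ref{thm:lower} shows that a generic method must leave that definition in some such way if it is to beat the logarithmic rate.

\begin{thebibliography}{99}
\small

\bibitem[Agapiou et~al.(2017)]{Agapiou} Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A.~M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32.

\bibitem[Bansal et~al.(2026)]{Bansal} Bansal, V., Sharma Poudel, P., and Scott, J.~G. (2026). Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.

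\bibitem[Barber et~al.(2015)]{Barber} Barber, S., Voss, J., and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. \emph{Electronic Journal of Statistics}, 9.

\bibitem[Bernton et~al.(2019)]{Bernton} Bernton, E., Jacob, P.~E., Gerber, M., and Robert, C.~P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{Journal of the Royal Statistical Society B}, 81.

\bibitem[Biau et~al.(2015)]{Biau} Biau, G., C\'erou, F., and Guyader, A. (2015). New insights into approximate Bayesian computation. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 51.

\bibitem[Bornn et~al.(2017)]{Bornn} Bornn, L., Pillai, N.~S., Smith, A., and Woodard, D. (2017). The use of a single pseudo-sample in approximate Bayesian computation. \emph{Statistics and Computing}, 27.

\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

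\bibitem[Carrasco and Florens(2000)]{CF} Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16.

\bibitem[DeVore and Lorentz(1993)]{DL} DeVore, R.~A. and Lorentz, G.~G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Frazier(2020)]{Frazier} Frazier, D.~T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

\bibitem[Frazier et~al.(2018)]{FMRR} Frazier, D.~T., Martin, G.~M., Robert, C.~P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105.

\bibitem[Frazier et~al.(2023)]{FNDK} Frazier, D.~T., Nott, D.~J., Drovandi, C., and Kohn, R. (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. \emph{Journal of the American Statistical Association}, 118.

\bibitem[Gallant and Tauchen(1996)]{GT} Gallant, A.~R. and Tauchen, G. (1996). Which moments to match? \emph{Econometric Theory}, 12.

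\bibitem[Gerber and Polyanskiy(2024)]{GP} Gerber, P.~R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. \emph{IEEE Transactions on Information Theory}, 70.

\bibitem[Gutmann et~al.(2018)]{Gutmann} Gutmann, M.~U., Dutta, R., Kaski, S., and Corander, J. (2018). Likelihood-free inference via classification. \emph{Statistics and Computing}, 28.

\bibitem[Harchaoui et~al.(2008)]{HBM} Harchaoui, Z., Bach, F., and Moulines, E. (2008). Testing for homogeneity with kernel Fisher discriminant analysis. \emph{Advances in Neural Information Processing Systems}, 20.

\bibitem[Janssen(2000)]{Janssen} Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Annals of Statistics}, 28.

\bibitem[Jiang et~al.(2018)]{Jiang} Jiang, B., Wu, T.-Y., and Wong, W.~H. (2018). Approximate Bayesian computation with Kullback--Leibler divergence as data discrepancy. \emph{Proceedings of AISTATS}.

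\bibitem[Legramanti et~al.(2025)]{LDA} Legramanti, S., Durante, D., and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Annals of Statistics}, 53.

\bibitem[Li and Fearnhead(2018)]{LF} Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika}, 105.

\bibitem[Luciano et~al.(2025)]{Luciano} Luciano, A., Andral, C., Robert, C.~P., and Ryder, R.~J. (2025). Permutations accelerate approximate Bayesian computation. arXiv:2507.06037.

\bibitem[Nguyen(2026)]{Nguyen26} Nguyen, H.~D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

\bibitem[Nguyen et~al.(2020)]{NALF} Nguyen, H.~D., Arbel, J., L\"u, H., and Forbes, F. (2020). Approximate Bayesian computation via the energy statistic. \emph{IEEE Access}, 8. arXiv:1905.05884.

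\bibitem[Park et~al.(2016)]{Park} Park, M., Jitkrittum, W., and Sejdinovic, D. (2016). K2-ABC: approximate Bayesian computation with kernel embeddings. \emph{Proceedings of AISTATS}.

\bibitem[Price et~al.(2018)]{Price} Price, L.~F., Drovandi, C.~C., Lee, A., and Nott, D.~J. (2018). Bayesian synthetic likelihood. \emph{Journal of Computational and Graphical Statistics}, 27.

\bibitem[Russo and Zou(2016)]{RZ} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}.

\bibitem[Sejdinovic et~al.(2013)]{Sejdinovic} Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Annals of Statistics}, 41.

\bibitem[Sz\'ekely and Rizzo(2013)]{SR} Sz\'ekely, G.~J. and Rizzo, M.~L. (2013). Energy statistics: a class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143.

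\bibitem[van~der Vaart(1998)]{vdV} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang et~al.(2022)]{WKR} Wang, Y., Kaji, T., and Ro\v{c}kov\'a, V. (2022). Approximate Bayesian computation via classification. \emph{Journal of Machine Learning Research}, 23.

\bibitem[Wood(2010)]{Wood} Wood, S.~N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. \emph{Nature}, 466.

\end{thebibliography}

\end{document}
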